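# The Storage Capacity of Deep Treelike Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The storage capacity of a neural network is the number of randomly labeled Gaussian inputs it can fit per trainable weight. Its dependence on depth and on the activation function is poorly understood even for treelike networks, the classical multilayer model of this theory. Existing analyses of that model treat one hidden layer and mostly rely on the replica method.

We determine the capacity of wide treelike networks up to absolute constant factors, for every depth, every Lipschitz activation and the sign activation. It is the square of an entropy integral of the network's kernel. With $L$ hidden layers of sign units, the capacity is $\Theta(2^L)$. For every non-affine Lipschitz activation we also find the leading constant as $L\to\infty$: the capacity is $(\frac12+o(1))L\log_2\chi$ for an explicit $\chi>1$, which gives $0.276\ldots$ labels per weight for each ReLU layer. Finally, for one hidden layer we locate the critical modulus of continuity at which the capacity can become unbounded in the width.

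## 1 Introduction

A perceptron with $N$ weights can fit about $2N$ random labels and no more (Cover, 1965; Gardner, 1988). Extending this result to networks with hidden layers is a long-standing goal of learning theory. Much of the effort has gone into *treelike* networks, in which every input and every hidden neuron has a single outgoing edge, the first layer is trained, and the remaining weights are fixed (Barkai et al., 1992; Engel et al., 1992).

Two basic questions remain open. The first is how the capacity depends on depth. Nishiyama and Ohzeki (2024) single out this problem for deep networks and point to conflicting evidence. Experiments suggest no dependence (Geiger et al., 2019), while a replica calculation in a related model predicts exponential growth (Yoshino, 2020). The second is which activations keep the capacity bounded as the width grows. Zavatone-Veth and Pehlevan (2021) posed this question and predicted that the criterion is a square-integrable weak derivative.

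**Contributions.** We answer the first question for treelike networks. Let $\xi(q)$ be the correlation of the activations of two $q$-correlated standard Gaussians, and let $\xi_L$ be the $L$-fold composition of $\xi$. Our main result (Theorem 7) states that the capacity of a wide network with $L$ hidden layers lies between $cJ^2$ and $CJ^2$, where
$$J=\int_0^\infty\sqrt{1-\xi_L\big(1-e^{-t^2}\big)}\,dt .$$
The constants depend on neither the depth nor the activation. For sign units, the formula gives $\Theta(2^L)$ (Corollary 8).

For a non-affine Lipschitz activation $\sigma$ the growth is linear, and we determine its exact rate (Theorem 10). The capacity divided by $L$ tends to $\frac12\log_2\chi$, where $\chi=\mathbb E\sigma'(G)^2/\operatorname{Var}\sigma(G)$ for a standard Gaussian $G$. Informally, the network distinguishes weight vectors at angle $\chi^{-L/2}$, and every bit of that precision can store a label.

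For the second question, we show that with one hidden layer a modulus of continuity $(\ln\frac1s)^{-\beta}$ guarantees bounded capacity if and only if $\beta>\frac12$ (Theorem 11). The boundary therefore lies far below differentiability.

**Paper Organization.** Section 2 defines the model, and Section 3 reviews earlier work. Sections 4 and 5 prove the general upper and lower bounds. Section 6 derives the exact rate in the depth, and Section 7 treats rough activations.

## 2 Preliminaries

**Treelike Networks.** We standardize activations so that $\mathbb E\sigma(G)=0$ and $\mathbb E\sigma(G)^2=1$. An activation is *admissible* if it is Lipschitz or is the sign function, with $\operatorname{sgn}0=1$.

The architecture is a complete $k$-ary tree of height $L$, with $k$ odd. Put $F_0(g)=g$ for $g\in\mathbb R$, and define
$$h_\ell=\frac{\sigma\circ F_{\ell-1}-\mathbb E\,\sigma\circ F_{\ell-1}}{\sqrt{\operatorname{Var}\sigma\circ F_{\ell-1}}},\qquad F_\ell(g^1,\dots,g^k)=\frac1{\sqrt k}\sum_{j=1}^k h_\ell(g^j).$$
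Means and variances refer to a standard Gaussian argument. Thus every neuron above the first layer has equal incoming weights and a bias that centers its input. For sign units this is an iterated majority, and for $L=1$ it is the *tree committee machine*.

Each of the $K=k^L$ leaves $v$ has its own input block $x_v\in\mathbb R^n$ and a trainable unit vector $w_v\in\mathbb R^n$. There are $N=nK$ trainable weights. Write $g(w,x)=(\langle w_v,x_v\rangle)_v$. The network outputs the sign of $F(w,x)=F_L(g(w,x))$.

A *branch* is a subtree rooted at a child of the root. It has $P=k^{L-1}$ leaves and $N_0=nP$ weights, and computes $h(w,x)=h_L(g(w,x))$ from its own weights and inputs. We also abbreviate $F_L,h_L$ to $F,h$.

**Storage Capacity.** A sample at *load* $\alpha$ consists of $m=\lfloor\alpha N\rfloor$ independent standard Gaussian inputs $x_i$ with independent uniform labels $y_i\in\{\pm1\}$. It is *stored with margin* $r$ if some $w$ satisfies $y_iF(w,x_i)>r$ for all $i$, and *stored* if this holds for $r=0$.

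For fixed $k$ and $n\to\infty$, let $\alpha_k^-$ be the supremum of the loads at which the storage probability tends to $1$. Let $\alpha_k^+$ be the infimum of those at which it tends to $0$. The lower and upper capacities of the wide network are
$$\alpha^-=\liminf_{k\to\infty}\alpha_k^-,\qquad \alpha^+=\limsup_{k\to\infty}\alpha_k^+ .$$
Our estimates hold uniformly over the labels, so we regard the labels as fixed.

The letters $c,C$, with or without subscripts, denote positive absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, with $n$ sufficiently large in terms of $k$. They may depend on $\sigma,L,\alpha$ and other fixed parameters. A quantity is *negligible* if it is $O(k^{-A})$ for every $A$. *With high probability* refers to $n\to\infty$ at fixed $k$.

**Kernels.** If $\sigma$ has coefficients $a_d$ in the orthonormal Hermite basis, then $\xi(q)=\sum_{d\ge1}a_d^2q^d$. Define
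$$\Delta(t)=\sqrt{1-\xi_L(1-e^{-t^2})},\qquad J=\int_0^\infty\Delta,\qquad J_t=t\Delta(t)+\int_t^\infty\Delta .$$
The function $\Delta$ is nonincreasing, so $t\Delta(t)\le J_t\le J$. Since $\xi(q)\le q$ on $[0,1]$, we have $e^{-t^2/2}\le\Delta(t)\le1$ and $J\ge1$.

Let $\xi_{L,k}(q)=\mathbb E\,h(g)h(g')$ for coordinatewise $q$-correlated standard Gaussian vectors. Define $\Delta_k$ from $\xi_{L,k}$ in the same way as $\Delta$.

**Probabilistic Tools.** We use symmetrization, the contraction principle, McDiarmid's inequality and Gaussian concentration as in Boucheron et al. (2013). For a fixed unit vector $w$ and a uniform unit vector $w'$ in $\mathbb R^n$, we use the cap bound
$$\Pr\big[|\langle w,w'\rangle|>q\big]\le(1-q^2)^{(n-1)/2}.\tag{1}$$
We need three further results.

**(T1)** (Peres, 2004.) Flipping each of $k$ uniform bits independently with probability $\delta\le\frac12$ changes their majority with probability at most $C\sqrt\delta$.

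**(T2)** (Talagrand, 1987.) Let $(G_w)$ be a centered Gaussian process on a finite set, and let $B(w,\delta)$ denote the closed balls of its $L^2$ metric. For every probability measure $\mu$,
$$\min_w\int_0^\infty\sqrt{\ln\frac1{\mu(B(w,\delta))}}\,d\delta\le C\,\mathbb E\max_wG_w .$$
The usual statement provides one measure $\nu$ for which this holds with $\max_w$ in place of $\min_w$. Our form follows from it because $\mathbb E_{w\sim\mu}[\nu(B(w,\delta))/\mu(B(w,2\delta))]\le1$ and the diameter is at most $C\,\mathbb E\max_w G_w$.

**(T3)** (Gordon, 1988; Thrampoulidis et al., 2015.) Let $A\in\mathbb R^{m\times n'}$, $a\in\mathbb R^{n'}$ and $a'\in\mathbb R^m$ have independent standard Gaussian entries. For continuous $\psi$,
$$\Pr\Big[\min_{\|u\|=1}\big(\|A^Tu\|+\psi(u)\big)<0\Big]\le2\Pr\Big[\|a\|+\min_{\|u\|=1}\big(\langle a',u\rangle+\psi(u)\big)\le0\Big].$$

The following lemma collects what we need about a single branch.

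**Lemma 1.** *Let $\sigma$ be admissible and $L$ fixed.*

*(a) For standard Gaussian arguments, $h$ and $F$ are subgaussian with constant $O(1)$, and $F$ converges in law to $G$. Also $\xi_{L,k}\to\xi_L$ pointwise on $[0,1]$. If $\sigma$ is Lipschitz, then $h$ and $F$ are $O(1)$-Lipschitz.*

*(b) Uniformly in $q\in[0,1]$, we have $1-\xi_{L,k}(q)=O\big((1-q)^{2^{-L}}\big)$.*

*(c) For branch weights $w,w'$ with overlaps $q_v=\langle w_v,w'_v\rangle$,*
$$\mathbb E\,h(w,x)h(w',x)\le\frac1P\sum_v\xi_{L,k}(|q_v|).$$
*If all $q_v\ge q\ge0$, the left side is at least $\xi_{L,k}(q)$.*

*Proof.* (a) Suppose inductively that $F_{\ell-1}$ is uniformly subgaussian and that $(F_{\ell-1}(g),F_{\ell-1}(g'))$ converges to a standard Gaussian pair with correlation $\xi_{\ell-1}(q)$. The activation is almost everywhere continuous and grows at most linearly. Hence the mean and variance in the definition of $h_\ell$ tend to $0$ and $1$, and $\mathbb E h_\ell(g)h_\ell(g')\to\xi_\ell(q)$. Lyapunov's central limit theorem gives the convergence for $F_\ell$. Normalized sums over disjoint blocks preserve both subgaussian and Lipschitz constants, which completes the induction.

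(b) For Lipschitz $\sigma$, the Hermite expansion gives $1-\xi_{L,k}(q)\le(1-q)\mathbb E\|\nabla h\|^2$. For sign units, the two copies of a leaf disagree with probability $\arccos(q)/\pi\le\sqrt{1-q}$. Now apply (T1) $L-1$ times.

(c) In terms of the Hermite coefficients of $h$, the left side equals $\sum_{a\ne0}\hat h(a)^2\prod_vq_v^{a_v}$. This gives the lower bound. For the upper bound, write $d=\sum_va_v$. The weighted AM–GM inequality gives $\prod_v|q_v|^{a_v}\le\sum_v(a_v/d)|q_v|^d$. The automorphisms of the branch preserve $h$ and act transitively on its leaves. Within each degree $d$, the $\hat h^2$-weighted average of $a_v/d$ is therefore $1/P$. ∎

## 3 Overview of Known Results

### 3.1 One Hidden Layer

Mitchison and Durbin (1989) proved the upper bound $O(\log k)$ for sign units by counting hyperplane partitions. Monasson and Zecchina (1996) predicted a capacity of $\frac{16}\pi\sqrt{\ln k}$. Stojnic (2023, 2024a) obtained numerically stronger upper bounds at given widths, as well as bounds for other activations.

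Baldassi et al. (2019) predicted a finite limit for ReLU. Zavatone-Veth and Pehlevan (2021) derived the replica-symmetric value $2\chi$ for general activations, and found that one step of replica symmetry breaking reduces it to $O(\log\chi)$. They later observed that these calculations see the activation only through its kernel (Zavatone-Veth and Pehlevan, 2022). More refined values for particular activations are due to Stojnic (2024b) and Annesi et al. (2024).

### 3.2 Several Hidden Layers

Iterated kernels are a standard description of wide deep networks (Daniely et al., 2016; Poole et al., 2016). Deep networks with all layers trainable have strong memorization guarantees (Vershynin, 2020; Vardi et al., 2022), but those constructions reuse inputs and neurons and do not apply to trees. For deep trees of sign units, counting gives the bound $O(L\log k)$, which diverges with the width.

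### 3.3 Relation to Our Results

We know of no published bounds that determine how the capacity of treelike networks grows with depth. For one hidden layer, our bounds confirm that the kernel governs the order of the capacity. They contradict both the $\sqrt{\ln k}$ prediction and the weak-derivative criterion. They do not determine the numerical value of the capacity at a fixed depth.

## 4 Bounding the Capacity

In Sections 4–6, $\sigma$ is admissible. For $t\ge1$, the volume argument gives a net of at most $(3e^{t^2/2})^n$ unit vectors such that every unit vector has overlap at least $1-e^{-t^2}$ with one of them. Let $[w]_t$ be the result of rounding every $w_v$ to this net. Let $\zeta_i$ be independent uniform signs.

**Lemma 2.** *For fixed $t\ge1$ and $\alpha>0$, a branch satisfies*
$$\mathbb E\sup_w\sum_i\zeta_i\big(h(w,x_i)-h([w]_t,x_i)\big)\le(CJ_t+o(1))\sqrt{mN_0}.$$

*Proof.* We chain along $t_j=2^jt$, stopping at the first value $t_*$ with $e^{-t_*^2}\le k^{-8L}$. Then $t_*^2=O(\ln k)$. Recall that $m/N_0\sim\alpha k$.

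At level $j$ there are at most $e^\Lambda$ links $f=h([w]_{t_{j+1}},\cdot)-h([w]_{t_j},\cdot)$, where $\Lambda=5N_0t_j^2$. By Lemma 1(c) and the triangle inequality, each has $L^2$ norm at most $3\Delta_k(t_j)$. For $0<\lambda\le k^{-1/4}$, subgaussianity gives
$$\mathbb Ee^{\lambda\zeta f}\le1+\tfrac{\lambda^2}2\mathbb E\big[f^2e^{\lambda|f|}\big]\le1+\tfrac{\lambda^2}2v,\qquad v=9\Delta_k(t_j)^2+O(k^{-1/4}).$$
The expected maximum over the links is thus at most $\Lambda/\lambda+m\lambda v/2$. Optimizing over $\lambda$ bounds this by $2\sqrt{m\Lambda v}+2\Lambda k^{1/4}$. All levels together contribute at most
$$\Big(C\sum_jt_j\Delta_k(t_j)+o(1)\Big)\sqrt{mN_0}.$$
By Lemma 1(a,b) and dominated convergence, the sum is at most $2J_t+o(1)$.

It remains to bound $\mathbb E\sup_w\sum_i|h(w,x_i)-h(w^*,x_i)|$, where $w^*=[w]_{t_*}$. We have $\|w_v-w^*_v\|\le\theta:=2k^{-4L}$. The data matrix $X_v$ of leaf $v$ satisfies $\mathbb E\|X_v\|_{\rm op}^2=O(m)$. For Lipschitz $\sigma$, Cauchy–Schwarz gives the bound $O(m\sqrt P\theta)=O(n)$.

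For sign units, the two outputs can differ on $x_i$ only if some leaf has
$$|\langle w_v-w_v^*,x_{iv}\rangle|\ge\sqrt\theta\quad\text{or}\quad|\langle w_v^*,x_{iv}\rangle|\le\sqrt\theta .$$
The first case occurs for at most $\theta\|X_v\|_{\rm op}^2$ indices. For a fixed net point, the number of indices in the second case is binomial with mean at most $m\sqrt\theta=O(n)$. Its expected maximum over the net is therefore $O(n\ln k)$.

In both cases the remainder is $O(N_0\ln k)=o(\sqrt{mN_0})$. ∎

**Proposition 3.** *For every $\eta\in(0,1]$ there is $\delta\in(0,1)$, depending only on $\eta$, such that whenever $t\ge1$ and $\Delta(t)\le\delta$,*
$$\alpha^+\le\max\Big\{(J_t/\delta)^2,\ (1+\eta)\log_2\big(3e^{t^2/2}\big)\Big\}.$$

*Proof.* Let $\alpha$ be the right side, and put $e_w=F(w,\cdot)-F([w]_t,\cdot)$. The branches are independent and centered, so $\mathbb Ee_w^2\le2\Delta_k(t)^2$. Summing Lemma 2 over the branches gives
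$$\mathbb E\sup_w\sum_i\zeta_ie_w(x_i)\le(CJ_t+o(1))\sqrt{mN}.$$
For large $k$, symmetrization, contraction and McDiarmid's inequality now show that, with high probability,
$$\sup_w\sum_i\min\{1,|e_w(x_i)|\}\le C\delta m .$$
On this event, if $w$ stores the sample, then $y_iF([w]_t,x_i)\ge-\sqrt\delta$ for all but $C\sqrt\delta\,m$ indices.

For a fixed net point these $m$ inequalities are independent. By Lemma 1(a), each holds with probability at most $\frac12+\sqrt\delta$. If $\delta$ is small in terms of $\eta$, the probability that all but $C\sqrt\delta\,m$ of them hold is at most $2^{-m/(1+\eta/2)}$. A union bound over the at most $(3e^{t^2/2})^N$ net points finishes the proof. ∎

## 5 Storing a Sample

Distinct branches see independent inputs. We can therefore train them one after another, using each to push the endangered sample points toward their labels.

### 5.1 Training One Branch

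Let $b=k^{1/100}$. Obtain $f_w(x)$ by clipping $h(w,x)$ to $[-b,b]$ and subtracting the mean of the result. That mean is negligible and independent of $w$. Moreover, $|f_w|\le2b$, $\mathbb Ef_w^2\le1$ and $\|f_w-h(w,\cdot)\|_{L^2}=o(1)$.

We select weights from a Gibbs distribution. Its insensitivity to individual points is the property behind the exponential mechanism and its use for generalization (McSherry and Talwar, 2007; Dwork et al., 2015).

**Lemma 4.** *There is $c_0>0$ such that the following holds for fixed $\alpha$ and large $k$, with $M=c_0J/\sqrt\alpha$. For every $u\in[0,k^{1/4}]^m$ with $\sum_iu_i^2\le m$, there is a randomized rule that selects branch weights $\hat w$ from the inputs of that branch such that, for every $i$:*

*(i) the law of $g(\hat w,x_i)$ has density at most $2$ with respect to the standard Gaussian law;*

*(ii) $\mathbb E\,y_if_{\hat w}(x_i)\ge Mu_i/\sqrt k$.*

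*Proof.* Add independent dummy points with $u_i\le1$ until $\sum_iu_i^2=m$. Let $W$ be the range of $w\mapsto[w]_{\sqrt{\ln k}}$, so that $\ln|W|\le N_0\ln k$. Put
$$Q(w)=\sum_iu_iy_if_w(x_i),\qquad\beta=\sqrt{N_0/m}\,\ln^2k,$$
and draw $\hat w$ from the distribution $\nu(w)\propto e^{\beta Q(w)}$ on $W$.

Let $\nu^i$ be the same distribution with point $i$ omitted. Since $\beta k^{1/4}b=o(1)$, the ratio $\nu/\nu^i$ lies in $[\frac12,2]$. The distribution $\nu^i$ is independent of $x_i$, and $g(w,x_i)$ is standard Gaussian for each fixed $w$. This proves (i). We prove (ii) in three steps.

*The Gaussian process.* Let $(G_w)_{w\in W}$ be centered Gaussian with covariance $\mathbb Ef_wf_{w'}$. Let $\mu$ be the law of the rounding of uniformly random weights. Fix $w\in W$ and an integer $t\ge2$, and draw $w'\sim\mu$.

For large $k$, rounding changes an overlap by at most $e^{-t^2}$. By (1), each leaf independently has $|q_v|>1-e^{-t^2}$ with probability at most $(4e^{-t^2})^{(n-1)/2}\le e^{-(n-1)t^2/4}$. The probability that at least half the leaves do so is at most $e^{-N_0t^2/10}$. Otherwise, Lemma 1(c) gives $\|h(w,\cdot)-h(w',\cdot)\|_{L^2}\ge\Delta_k(t)$. Hence, for large $k$,
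$$\mu\big(B(w,\Delta(t)/2)\big)\le e^{-N_0t^2/10}.$$
We have $\sum_{t\ge2}\Delta(t)\ge\max\{J-2,e^{-2}\}\ge J/16$, and $J$ is finite by Lemma 1(b). Choose a fixed $t_0$ with $\sum_{t=2}^{t_0}\Delta(t)\ge J/20$. The integral in (T2) is at least $\frac12\sqrt{N_0/10}\sum_{t=2}^{t_0}\Delta(t)$, so
$$\mathbb E\max_wG_w\ge cJ\sqrt{N_0}.\tag{2}$$

*The total gain.* We apply Lindeberg's replacement method to $\Psi=\ln\sum_we^{\beta Q(w)}$, as in Chatterjee (2005). One at a time, replace the vectors $(\beta u_iy_if_w(x_i))_w$ by independent centered Gaussian vectors with the same covariance.

Let $z$ be either version of the $i$-th vector. Let $\langle\cdot\rangle$ denote the Gibbs average formed from the other vectors, which is independent of $z$. For $s\in[0,1]$, Jensen's inequality gives
$$\Big|\frac{d^3}{ds^3}\ln\langle e^{sz}\rangle\Big|\le8\frac{\langle|z|^3e^{sz}\rangle}{\langle e^{sz}\rangle}\le8\langle|z|^3e^{|z|}\rangle\langle e^{|z|}\rangle .$$
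By Cauchy–Schwarz and Jensen, the expectation of the right side is at most $C(\beta u_ib)^3$. The first two Taylor terms agree in expectation. The total change in $\mathbb E\Psi$ is thus at most $C\beta^3b^3k^{1/4}m=o(N_0)$.

With (2), this gives $\mathbb E\Psi\ge cJN_0\ln^2k-o(N_0)$. The entropy of $\nu$ is at most $\ln|W|$, so $\beta\,\mathbb EQ(\hat w)\ge\mathbb E\Psi-N_0\ln k$. After decreasing $c$, we obtain
$$\mathbb EQ(\hat w)\ge cJ\sqrt{mN_0}.\tag{3}$$

*The gain of each point.* Raise the coefficient of $y_if_w(x_i)$ in the exponent from $0$ to $\beta u_i$. At the start, the Gibbs average of $y_if_w(x_i)$ has expectation zero. Its derivative is the Gibbs variance of $f_w(x_i)$.

If two measures have density ratio in $[\frac12,2]$, then variances under them agree within a factor $2$. Let $x_0$ be a fresh input, and put $v=\mathbb E\operatorname{Var}_{w\sim\nu}f_w(x_0)$. We pass from the interpolating measure to $\nu^i$, exchange $x_i$ for $x_0$, and pass to $\nu$. This yields
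$$\tfrac14\beta u_iv\le\mathbb E\,y_if_{\hat w}(x_i)\le4\beta u_iv .$$
The upper bound gives $\mathbb EQ(\hat w)\le4\beta vm$. The lower bound and (3) then give (ii), since $N_0/m\ge1/(\alpha k)$. ∎

### 5.2 Removing the Last Errors

Because $n\to\infty$ first, even a negligible fraction of errors means many misclassified points. We remove them using a few reserved coordinates, an idea that goes back to Kim and Roche (1998); see also Ding and Sun (2019).

Fix $r\in(0,1]$ and put $\tau=k^{-L-1}$. Let $R_y$ be the set of $g\in[-k,k]^K$ such that $yF(g')>r/2$ whenever $\|g'-g\|_\infty\le\tau$. Define
$$\mathcal D=\inf_w\Big(\sum_i\operatorname{dist}\big(g(w,x_i),R_{y_i}\big)^2\Big)^{1/2}.$$

**Lemma 5.** *Suppose that at load $\alpha$, for all large $k$ and then all large $n$, we have $\Pr[\mathcal D\le k^{-L-3}\sqrt n]\ge\frac12$. Then for every $\alpha'<\alpha$ and all large $k$, a sample at load $\alpha'$ is stored with margin $r/2$ with high probability.*

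*Proof.* Reserve $n'=\lceil n/k\rceil$ coordinates of each leaf. On the remaining coordinates the load is at most $\alpha$. Since the weights are unit vectors, $\mathcal D$ is a $1$-Lipschitz function of the inputs. By Gaussian concentration, with high probability there are weights $w$ on the remaining coordinates and targets $g_i^*\in R_{y_i}$ with
$$\sum_i\|g_i^*-g(w,x_i)\|^2\le4k^{-2L-6}n .$$

Fix a leaf $v$. Let $z_i=g^*_{iv}-\langle w_v,x_{iv}\rangle$, and let $A$ be the Gaussian matrix of its reserved coordinates, which is independent of $z$. Put $\gamma=\tau/(2k)$. We seek $p$ with $\|p\|\le\gamma$ and $\|Ap-z\|_\infty\le\tau/2$. By convex separation, it exists if
$$\|A^Tu\|+k\|u\|_1-\langle u,z\rangle/\gamma\ge0\quad\text{for all unit vectors }u .$$
The comparison quantity in (T3) is at least
$$\|a\|-\Big(\sum_i(|a'_i|-k)_+^2\Big)^{1/2}-\|z\|/\gamma .$$
With high probability, the first term exceeds $\frac12\sqrt{n/k}$ and the second is a negligible multiple of $\sqrt n$. The third is at most $4\sqrt n/k$. So $p$ exists with high probability, simultaneously for all $K$ leaves.

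Give leaf $v$ the unit vector $(w_v,p)/\sqrt{1+\|p\|^2}$. Its preactivation on $x_i$ differs from $g^*_{iv}$ by at most $\tau/2+k\gamma^2\le\tau$. The definition of $R_{y_i}$ gives the claim. ∎

### 5.3 Combining the Branches

We now steer the margins with a barrier potential, in the spirit of online vector balancing (Bansal and Spencer, 2020). For use in Section 6, we allow some branches to have been trained beforehand.

**Lemma 6.** *There is $c_1>0$ with the following property. Fix $\varepsilon,r\in(0,1]$ and $\alpha,d>0$, and let $k'=\lceil\varepsilon k\rceil$. Suppose that the first $k-k'$ branches have been trained on their own inputs at load $\alpha$. Let $S_i$ be their contribution to $y_iF$, and put $D_i=(2r-S_i)_+$. Assume that:*

- *for each $i$, their leaf preactivations on $x_i$ have joint density $O(1)$ with respect to the standard Gaussian law;*
- *$\mathbb E\sum_iD_i^2\le dm$;*
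- *$d/\varepsilon^2+\varepsilon/r^4\le c_1J^2/\alpha$.*

*Then the hypothesis of Lemma 5 holds.*

*Proof.* Call a point *active* if $D_i\le k^{1/8}$. By subgaussianity and the density assumption, a point is inactive with negligible probability.

Each active point has a state $s_i$, initially $1$. When the next branch receives weights $\hat w$, we add to $s_i$ the increment
$$X_i=\frac1r\Big(\frac{y_if_{\hat w}(x_i)}{\sqrt k}-\frac{D_i}{k'}\Big).$$
For large $k$ we have $|X_i|\le k^{-1/4}$.

*The potential.* Let $s_0=1/\ln^2k$, and define
$$\lambda(s)=\max\{s,s_0\}^{-2},\qquad\varphi(s)=\exp\Big(\int_s^\infty\lambda\Big),\qquad V=(\varphi-e)_+^2,\qquad\bar\lambda(s)=\lambda(s)\mathbf 1[s\le\tfrac12].$$
Thus $\varphi(s)=e^{1/s}$ for $s\ge s_0$. The function $V$ is nonincreasing and has a locally Lipschitz derivative. It satisfies $V(1)=0$, and $V(s)\ge e^{\ln^2k}$ for $s\le0$. We claim that, for some $C_0$,
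$$\bar\lambda^2\le C_0V,\qquad \operatorname*{ess\,sup}_{|s'-s|\le k^{-1/4}}V''(s')\le C_0\big(1+\bar\lambda(s)|V'(s)|\big).\tag{4}$$
For $s>\frac12$ this holds because $V''$ is bounded on $[\frac14,\infty)$. For $s\le\frac12$ we have $\varphi-e\ge\varphi/2$, which gives the first inequality and $|V'|\ge\lambda\varphi^2$. Also $V''\le8\lambda^2\varphi^2$ on $(-\infty,1)$. Both $\lambda$ and $\varphi$ change by a factor $1+o(1)$ over a distance $k^{-1/4}$. This proves (4).

*The procedure.* Train each remaining branch by Lemma 4, with $u_i=0$ for inactive points and
$$Mu_i=D_i/\varepsilon+3C_0\bar\lambda(s_i)/r$$
for active ones. Declare failure if $\sum_iD_i^2>10dm$, or as soon as $\sum_iV(s_i)>60C_0\varepsilon m/r^2$. After a failure, give the remaining branches fixed weights.

Until failure, $u_i\le k^{1/4}$ for large $k$, and (4) gives
$$\frac1m\sum_iu_i^2\le\frac C{M^2}\Big(\frac d{\varepsilon^2}+\frac\varepsilon{r^4}\Big)\le1$$
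if $c_1$ is small enough. So Lemma 4 applies conditionally on the past. It gives $\mathbb EX_i\ge3C_0\bar\lambda(s_i)/(r^2k)$ and $\mathbb EX_i^2\le5/(r^2k)$. By Taylor's formula and (4),
$$\mathbb E\,V(s_i+X_i)\le V(s_i)+3C_0/(r^2k).$$
The expected total potential when the procedure stops is therefore at most $6C_0\varepsilon m/r^2$. Two applications of Markov's inequality bound the failure probability by $\frac15$. If there is no failure, only a negligible fraction of the points end with $s_i\le0$.

*The distance to the targets.* Call $g\in\mathbb R^K$ *regular* if:

- $\|g\|_\infty\le k$;
- every branch has $|h|\le b$;
- $|F(g')-F(g)|\le k^{-1/4}$ whenever $\|g'-g\|_\infty\le\tau$.

Let $g_i$ be the final vector of leaf preactivations of $x_i$. By the density bounds, it violates the first two conditions with negligible probability. The third is automatic for Lipschitz $\sigma$. For sign units, it can fail only if at least $j=\lceil k^{1/4}/2\rceil$ branches have a coordinate in $[-\tau,\tau]$. This has probability $O\big(k^j(2P\tau)^j\big)=O\big((2/k)^j\big)$.

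The same estimates apply to a standard Gaussian vector. Such a vector has $yF>r$ with probability bounded away from zero, so both sets $R_y$ are nonempty.

If point $i$ is active and regular and ends with $s_i>0$, then
$$y_iF(g_i)\ge S_i+D_i-r-o(1)\ge r-o(1),$$
and hence $g_i\in R_{y_i}$. Every point satisfies $\operatorname{dist}(g_i,R_{y_i})^2\le2\|g_i\|^2+2Kk^2$. For regular points this is at most $4Kk^2$, and in general its second moment is polynomial in $k$. By Cauchy–Schwarz, the expectation of $\mathcal D^2$ restricted to the event of no failure is a negligible multiple of $m$. Since $m\le\alpha k^Ln$, Markov's inequality completes the proof. ∎

**Theorem 7.** *There are absolute constants $c,C>0$ such that, for every admissible activation and every depth,*
$$cJ^2\le\alpha^-\le\alpha^+\le CJ^2 .$$
*Moreover, for all large $k$, a sample at load $cJ^2$ is stored with margin $\frac12$ with high probability.*

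*Proof.* For the lower bound, use Lemma 6 with $\varepsilon=r=1$, $d=4$ and $\alpha=c_1J^2/5$, so that no branch is trained beforehand. Then apply Lemma 5.

For the upper bound, use Proposition 3 with $\eta=1$ and $t=J/\delta$. Here $t\ge1$, $\Delta(t)\le J/t=\delta$ and $J_t\le J$. ∎

**Corollary 8.** *For sign units, $c\,2^L\le\alpha^-\le\alpha^+\le C\,2^L$ for every $L\ge1$.*

*Proof.* Here $\xi(q)=\frac2\pi\arcsin q$. For $s\in[0,1]$, the quantity $1-\xi(1-s)=\frac4\pi\arcsin\sqrt{s/2}$ lies between $\frac{2\sqrt2}\pi\sqrt s$ and $\sqrt s$. Iterating gives
$$\tfrac8{\pi^2}\,e^{-t^2/2^L}\le\Delta(t)^2\le e^{-t^2/2^L}.$$
Hence $\frac4\pi2^L\le J^2\le\frac\pi22^L$. ∎

## 6 Measuring the Gain per Layer

To obtain the exact constant, we train almost all branches jointly and leave only a small correction to Lemma 6. The joint step combines a second moment bound with concentration, following Frieze (1990). Write $H(q)=\frac12\log_2\frac1{1-q^2}$.

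We need the inequality
$$\tfrac2\pi\arcsin\rho\le2^\rho-1\qquad(0\le\rho\le1).\tag{5}$$
Both sides are power series with nonnegative coefficients summing to $1$. The left side is at most $\frac2\pi\rho+(1-\frac2\pi)\rho^3$. On the right, the terms of degree at least two have total mass $1-\ln2$ and mean degree $\ln2/(1-\ln2)<3$. By Jensen's inequality, the right side is at least $\rho\ln2+(1-\ln2)\rho^3$. Since $\ln2>\frac2\pi$, (5) follows.

**Proposition 9.** *For every $\eta\in(0,\frac14]$ there is $\delta>0$, depending only on $\eta$, such that every $q\in(0,1)$ with $\xi_L(q)\le\delta$ satisfies*
$$\alpha^-\ge\frac{1-\eta}{1+\eta}H(q).$$

*Proof.* Fix a positive $\alpha$ below the right side. Choose $r\in(0,1]$ with $4\Pr[G\ge3r]^2\ge1/(1+\eta)$. Put $\varepsilon=\min\{\eta,c_1r^4/4\}$. We choose $\delta\le\frac12$ at the end.

Let $w$ range over the weights of the first $k-\lceil\varepsilon k\rceil$ branches, and let $K_1$ be their number of leaves. Let $S_i(w)$ be their contribution to $y_iF$. Say that $w$ *misses* $i$ if $S_i(w)<2r$. Let $Z_0$ be the uniform probability measure of the set of $w$ that miss no point.

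*The second moment.* A fixed $w$ does not miss $i$ with probability $p_i$, independent of $w$. We have $p_i\to p=\Pr[G\ge a]$, where $a=2r/\sqrt{1-\varepsilon}\le3r$. In particular $p>0.44$, so $\mathbb EZ_0\ge2e^{-m}$.

For a standard Gaussian pair with correlation $\rho$, the probability that both coordinates exceed $a$ has derivative $e^{-a^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$ in $\rho$. Its ratio to $p^2$ is therefore at most
$$1+(1+\eta)\tfrac2\pi\arcsin\rho_+\le2^{(1+\eta)\rho_+},$$
by (5) and Bernoulli's inequality.

The same bound holds for $(S_i(w),S_i(w'))$ up to an error $o(1)$, uniformly in $w,w'$. Indeed, along any sequence of pairs we may pass to a subsequence on which the correlation converges, and apply Lyapunov's theorem.

Let $\gamma$ be the fraction of the $K_1$ leaves with $|\langle w_v,w_v'\rangle|>q$. Lemma 1 bounds the correlation by $\gamma+\delta+o(1)$. Using $(1+\eta)\ln2<1$ and (1), we get
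$$\frac{\mathbb EZ_0^2}{(\mathbb EZ_0)^2}\le e^{\delta m}\,\mathbb E_{w,w'}2^{(1+\eta)m\gamma}\le e^{\delta m}\Big(1+2^{(1+\eta)m/K_1-(n-1)H(q)}\Big)^{K_1}\le2e^{\delta m}.$$
The last step holds for large $k$ and $n$ by the choice of $\alpha$. The Paley–Zygmund inequality now gives $\Pr[Z_0\ge e^{-m}]\ge e^{-2\delta m}$.

*Selecting the weights.* Let $T(w)$ be the number of missed points. Put $\beta=\delta^{-1/2}$ and $Z=\mathbb E_we^{-\beta T(w)}\ge Z_0$. Changing one input changes $\ln Z$ by at most $\beta$. McDiarmid's inequality and the preceding probability bound imply $\mathbb E\ln Z\ge-2m$.

Draw $\hat w$ with density $e^{-\beta T}/Z$. Given the inputs, the mean of $e^{\beta T(\hat w)}$ is $1/Z$. Jensen's inequality therefore gives $\mathbb ET(\hat w)\le2\sqrt\delta\,m$.

Compare this distribution with the one that omits point $i$. The density ratio is at most $e^\beta$ everywhere, which gives the first assumption of Lemma 6. It is at most $1$ on the weights that miss $i$, and $D_i$ vanishes on all other weights. So $\mathbb ED_i^4$ is at most its value for fixed weights. That value is at most $C$, because $\mathbb ES_i(w)^4\le3+o(1)$. By Cauchy–Schwarz,
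$$\mathbb E\sum_iD_i^2\le\sqrt{Cm\,\mathbb ET(\hat w)}\le dm,\qquad d=C_2\delta^{1/4}.$$

Finally, write $1-q=e^{-t^2}$. Then $J^2\ge t^2\Delta(t)^2\ge t^2/2$ and $\alpha\le H(q)\le t^2$, so $J^2/\alpha\ge\frac12$. Choose $\delta$ such that $d/\varepsilon^2\le c_1/4$. Lemmas 6 and 5 then give $\alpha^-\ge\alpha$. ∎

**Theorem 10.** *Let $\sigma$ be standardized, Lipschitz and not affine, and let $\chi=\mathbb E\sigma'(G)^2$. Then*
$$\lim_{L\to\infty}\frac{\alpha^-}L=\lim_{L\to\infty}\frac{\alpha^+}L=\frac12\log_2\chi .$$
*For ReLU, the limit is $\frac12\log_2\frac\pi{\pi-1}=0.276\ldots$*

*Proof.* We have $\chi=\sum_dd\,a_d^2=\xi'(1)>1$. Fix $\eta\in(0,\frac14]$.

By convexity, $1-\xi_L(q)\le\chi^L(1-q)$. Put $t^2=(1+\eta)L\ln\chi$. For $s\ge t$ we get $\Delta(s)^2\le e^{-\eta s^2/(1+\eta)}$, so $\Delta(t)$ and $J_t$ tend to zero as $L\to\infty$. For large $L$, Proposition 3 gives
$$\alpha^+\le\tfrac12(1+\eta)^2L\log_2\chi+4 .$$

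For the lower bound, choose $q_0\in(0,1)$ such that $1-\xi(q)\ge\chi^{1-\eta/2}(1-q)$ on $[q_0,1]$. Start from $q=1-\chi^{-(1-\eta)L}$. The iterates of $\xi$ fall below $q_0$ within $\lceil(1-\eta)L/(1-\eta/2)\rceil$ steps. The number of remaining steps tends to infinity, and $\xi(s)<s$ on $(0,1)$. Hence $\xi_L(q)\to0$. For large $L$, Proposition 9 gives
$$\alpha^-\ge\frac{1-\eta}{1+\eta}\cdot\frac{(1-\eta)L\log_2\chi-1}2 .$$
Now let $\eta\to0$. For ReLU, $\chi=\frac12\big/\big(\frac12-\frac1{2\pi}\big)$. ∎

## 7 Allowing Rough Activations

We return to one hidden layer and drop admissibility. Say that $\sigma$ has *logarithmic modulus* $\beta$ if, for some constant $A$,
$$|\sigma(z)-\sigma(z')|\le A\big(\ln\tfrac1{|z-z'|}\big)^{-\beta}\qquad\text{whenever }0<|z-z'|\le\tfrac12 .$$
Every Hölder function has this property for all $\beta$.

**Theorem 11.** *Let $L=1$.*

*(a) If $\sigma$ is the sum of a function of bounded variation and a function with logarithmic modulus $\beta>\frac12$, then $\sup_k\alpha_k^+<\infty$.*

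*(b) There is a bounded activation with logarithmic modulus $\frac12$ for which $\limsup_k\alpha_k^-=\infty$.*

*Proof.* (a) In this part, implied constants depend only on $\sigma$. Put
$$\mathcal R(\sigma)=\mathbb E\sup_{\|w\|=1}\sum_i\zeta_i\sigma(\langle w,x_i\rangle).$$
This quantity is subadditive in $\sigma$, and we show that it is $O(\sqrt{mn})$. Up to a constant, a function of bounded variation is a finite-mass signed mixture of step functions. For that summand, the claim follows from the standard Rademacher bound for halfspaces.

Interpolate the other summand linearly on grids of mesh $\theta_j=\exp(-2^j)$, $j\ge0$. The first interpolant is Lipschitz, so contraction handles it. The difference $d_j$ between interpolants $j+1$ and $j$ has supremum $O(2^{-\beta j})$ and Lipschitz constant $O(1/\theta_{j+1})$.

Cover the sphere by $e^{Cn2^j}$ balls of radius $\theta_{j+1}^2$, and condition on the inputs. By contraction, the expected supremum for $d_j$ over one ball is $O(\theta_{j+1})(\sum_i\|x_i\|^2)^{1/2}$. By bounded differences in the signs, maximizing over the balls adds $O(2^{-\beta j}\sqrt{mn2^j})$. Thus
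$$\mathcal R(d_j)=O\big(\theta_{j+1}+2^{(1/2-\beta)j}\big)\sqrt{mn},$$
which is summable in $j$.

Now let $\psi(z)=\min\{1,(-z)_+\}$. The expectation $\mathbb E\psi(\pm F(w,x))$ does not depend on $w$. It is positive for every $k$ and has a positive limit by the central limit theorem, so it is bounded below uniformly in $k$. By symmetrization, contraction and McDiarmid's inequality, with high probability no $w$ makes $\sum_i\psi(y_iF(w,x_i))$ fall below its mean by more than $O(\sqrt{mnk})=O(m/\sqrt\alpha)$. Weights that store the sample make this sum zero. This is impossible once $\alpha$ exceeds a constant independent of $k$.

(b) For a set $I$ of nonnegative integers containing $0$, let
$$\sigma_I(z)=\sum_{i\in I}2^{-i/2}\sin(\omega_iz),\qquad\omega_i=\exp(2^i).$$
This function is bounded and odd. If $\theta_{j+1}<|z-z'|\le\theta_j$, splitting the sum at $i=j$ gives $|\sigma_I(z)-\sigma_I(z')|\le C2^{-j/2}$. So $\sigma_I$ has logarithmic modulus $\frac12$.

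For $q$-correlated standard Gaussians,
$$\mathbb E\sin(\omega G)\sin(\omega'G')=e^{-(\omega^2+\omega'^2)/2}\sinh(\omega\omega'q),$$
which is nonnegative and increasing on $[0,1]$. In particular, $\frac14\le\operatorname{Var}\sigma_I(G)\le12$. Keeping only the diagonal term of an index $i\in I$ in $1-\xi(q)$ gives $\Delta(t)\ge c2^{-i/2}$ whenever $e^{-t^2}\ge\omega_i^{-2}$, that is, whenever $t^2\le2^{i+1}$. Integrating over the intervals $[2^{i/2},2^{(i+1)/2}]$ yields $J\ge c|I|$.

We build $I=\{0=i_1<i_2<\cdots\}$ recursively. The activation formed from the first $j$ indices is Lipschitz. By Theorem 7, there is a width $k_j\ge j$ at which it stores load $cj^2$ with high probability, with margin at least $\frac14$ before standardization. Choose $i_{j+1}$ so large that
$$\sqrt{k_j}\sum_{i\ge i_{j+1}}2^{-i/2}<\tfrac14 .$$
The later terms then cannot change any of these classifications. The full activation therefore has $\alpha^-_{k_j}\ge cj^2$ for every $j$. ∎

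## 8 Concluding Remarks

One entropy integral determines the order of the storage capacity of a wide treelike network at every depth. Depth increases the capacity linearly for non-affine Lipschitz activations and exponentially for sign units. These statements concern the classical model, with fixed weights above the first layer and with the input dimension growing before the width. The lower bounds establish existence and do not give efficient training algorithms. We leave three questions open.

1. For sign units, do $\alpha^-/2^L$ and $\alpha^+/2^L$ converge to a common limit?
2. How much capacity is gained when the deeper weights and biases are also trained?
3. Can a polynomial-time algorithm achieve a load that grows with the depth?
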